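# Geometric Means in the Bernstein Basis: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Harris and Parrilo certify nonnegativity of a polynomial on an interval by comparing each Bernstein coefficient with the geometric mean of its two neighbors. We prove their scalar theorem, in every degree and with the same constants, by summing the arithmetic–geometric mean inequality. Their main theorem extends the test to $n\times n$ polynomial matrices of degree $d$. We show that this extension is false as stated: it holds exactly when $n=1$ or $d\le 2$, and no other choice of positive constants repairs it. We give a corrected test, which differs from theirs only when two consecutive coefficients both fail to be positive semidefinite. The same summation proves it for all $n$ and $d$.

## 1 Introduction

Consider a cubic written in Bernstein form,
$$p(x)=p_0(1-x)^3+3p_1x(1-x)^2+3p_2x^2(1-x)+p_3x^3 .$$
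Here are two explicit ways to certify that $p\ge0$ on $[0,1]$.

1. **Nonnegative coefficients:** check that every $p_i\ge 0$.
2. **Geometric means:** following Harris and Parrilo [7], check only that
$$p_0,p_3\ge0,\qquad p_1\ge-2\sqrt{\frac{p_0\max(p_2,0)}{3}},\qquad p_2\ge-2\sqrt{\frac{p_3\max(p_1,0)}{3}}. \tag{1}$$

Both tests have versions for symmetric $n\times n$ polynomial matrices of degree $d$. They define sets $\mathcal{NB}_d^n$ and $\mathcal{GB}_d^n$, recalled in Section 2. Let $\mathcal P_d^n$ be the set of such matrices that are positive semidefinite on $[0,1]$. The main theorem of [7], Theorem 4 there, asserts that
$$\mathcal{NB}_d^n\subset\mathcal{GB}_d^n\subset\mathcal P_d^n. \tag{2}$$

Our aim is a simpler proof of this theorem. **The statement cannot be proved in full, because the second inclusion in (2) is false.** Example 1 is a $2\times2$ cubic with integer entries that passes the test and has a negative diagonal entry at $x=\frac12$. We prove the following instead.

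- The inclusions (2) hold as stated when $n=1$ or $d\le2$. The case $n=1$, which comprises Theorems 1 and 3 of [7], takes one chain of inequalities (Theorem 1).
- In every other case the second inclusion fails, whatever positive constants are used in the test (Proposition 2).
- For all $n$ and $d$, the inclusions hold for a corrected set with the original constants (Theorem 2).

### 1.1 Related work

The test, its weights, and the strategy of choosing auxiliary variables as explicit functions of the coefficients are due to Harris and Parrilo [7]. Their scalar proof sets up a second order cone feasibility problem, uses self-duality to show that feasibility implies nonnegativity, and verifies a proposed solution by cases. Their matrix argument uses $2n\times2n$ block matrices, Kronecker products, the Schur product theorem, and the extremal characterization of the matrix geometric mean. We replace all of these with the fact that the square of a symmetric matrix is positive semidefinite. Our Lemma 3 is the counterpart of their Lemma 4, with the off-diagonal variables eliminated.

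Our statements about [7] refer to the arXiv text of September 2023. We know of no other proof or earlier correction, although we have not compared that text with the later thesis [6].

Sharing the positive terms of a polynomial among the negative ones and applying the arithmetic–geometric mean (AM–GM) inequality is a well-established idea. It underlies the work of Reznick [11], Fidalgo and Kovacec [4], and Ghasemi and Marshall [5], as well as circuit and relative entropy certificates [8, 3]. Katkova and Vishnyakova [9] gave a sharp positivity criterion on the real line that compares each odd coefficient with the geometric mean of its neighbors. The matrix AM–GM inequality and the proof of it given below are standard [1, 2, 10]. Our contributions are the direct application of these ideas to the test of [7], the counterexamples, and the correction.

## 2 Preliminaries

### 2.1 Notation

All matrices are real and symmetric, and scalars are the case $n=1$. The relation $X\succeq Y$ means that $X-Y$ is positive semidefinite. The matrix $X_+$ is obtained from $X$ by replacing its negative eigenvalues with zero, and $X_-=X_+-X\succeq0$.

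Fix a degree $d$ and let $b_i=b_i(x)=\binom di x^i(1-x)^{d-i}$. We always take $0\le x\le 1$, so that $b_i\ge0$. A polynomial matrix is written $P(x)=\sum_{i=0}^d b_iP_i$. Coefficients with index outside $\{0,\dots,d\}$ are zero.

### 2.2 Bernstein polynomials and geometric means

As in [7], put $w_j=\frac12$ for $1<j<d-1$ and $w_j=1$ otherwise. The constants in the test are $\gamma_0=\gamma_d=0$ and
$$\gamma_i=2\sqrt{w_{i-1}w_{i+1}\,\frac{i(d-i)}{(i+1)(d-i+1)}}\qquad(1\le i\le d-1).$$
In the notation of [7], $\gamma_i=\sqrt{2w_{i-1}w_{i+1}/m_i}$. We need two properties of these numbers. The first is a form of [7, Lemma 1].

**Lemma 1.** *For $1\le i\le d-1$,*
$$\gamma_ib_i=2\sqrt{(w_{i-1}b_{i-1})(w_{i+1}b_{i+1})}. \tag{3}$$
*For any $A_0,\dots,A_d\succeq0$,*
$$\sum_{i=1}^{d-1}\big(w_{i-1}A_{i-1}+w_{i+1}A_{i+1}\big)\preceq\sum_{j=0}^dA_j. \tag{4}$$

*Proof.* Identity (3) follows from $\binom d{i-1}=\frac{i}{d-i+1}\binom di$ and $\binom d{i+1}=\frac{d-i}{i+1}\binom di$. On the left of (4), the term $w_jA_j$ occurs twice if $1<j<d-1$, and at most once otherwise. ∎

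**Definition 1.** For positive definite $A$ and $B$, the *geometric mean* is
$$A\#B=A^{1/2}\big(A^{-1/2}BA^{-1/2}\big)^{1/2}A^{1/2}.$$
For $A,B\succeq0$ it is the limit of $(A+\varepsilon I)\#(B+\varepsilon I)$ as $\varepsilon\downarrow0$, which always exists [10].

Clearly $A\#B\succeq0$. If $A$ and $B$ commute, diagonalizing them together gives $A\#B=(AB)^{1/2}$. In particular,
$$(sX)\#(tX)=\sqrt{st}\,X\qquad\text{for } s,t\ge0 \text{ and } X\succeq0. \tag{5}$$

**Lemma 2** (AM–GM). *If $A,B\succeq0$ and $s,t\ge0$, then $2\sqrt{st}\,(A\#B)\preceq sA+tB$.*

*Proof.* For positive definite $A$ and $B$, put $Z=(A^{-1/2}BA^{-1/2})^{1/2}$. Then
$$sA+tB-2\sqrt{st}\,(A\#B)=A^{1/2}\big(\sqrt s\,I-\sqrt t\,Z\big)^2A^{1/2}\succeq0 .$$
The general case follows by taking the limit. ∎

Given $P$, we abbreviate
$$G_i=\gamma_i\,\big((P_{i-1})_+\#(P_{i+1})_+\big)\succeq 0\qquad(0\le i\le d).$$

**Definition 2** ([7]). A polynomial matrix $P$ belongs to $\mathcal{NB}_d^n$ if $P_i\succeq0$ for all $i$. It belongs to $\mathcal{GB}_d^n$ if
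$$P_i\succeq-G_i\qquad\text{for all }0\le i\le d. \tag{6}$$

Since $G_i\succeq0$, the inclusion $\mathcal{NB}_d^n\subset\mathcal{GB}_d^n$ is immediate. Since $G_0=G_d=0$, condition (6) requires $P_0,P_d\succeq0$.

## 3 The cubic case

Cubics already show both the proof and the obstruction to extending it. The starting point is that, for real numbers $a$ and $g\ge0$,
$$a\ge-g\quad\Longleftrightarrow\quad a_-\le g. \tag{7}$$
Thus (1) bounds the negative parts of $p_1$ and $p_2$. Because $b_1^2=3b_0b_2$ and $b_2^2=3b_1b_3$, we get
$$\begin{aligned}
b_1(p_1)_-&\le2\sqrt{b_0p_0\cdot b_2(p_2)_+}\le b_0p_0+b_2(p_2)_+,\\
b_2(p_2)_-&\le2\sqrt{b_1(p_1)_+\cdot b_3p_3}\le b_1(p_1)_++b_3p_3 .
\end{aligned}$$
The sum of these two lines says exactly that $p(x)\ge0$.

For matrices, AM–GM remains true, but the forward implication in (7) fails. So does the test.

**Example 1.** Let $E=\begin{pmatrix}1&0\\0&0\end{pmatrix}$ and $J=\begin{pmatrix}1&1\\1&1\end{pmatrix}$. Take $d=3$, so that $\gamma_1=\gamma_2=2/\sqrt3$, and set
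$$P_0=144E,\qquad P_1=\begin{pmatrix}1&7\\7&1\end{pmatrix},\qquad P_2=\begin{pmatrix}12&0\\0&-3\end{pmatrix},\qquad P_3=3J .$$
The matrix $P_1$ has eigenvalue $8$ on $(1,1)^T$ and eigenvalue $-6$ on $(1,-1)^T$, so $(P_1)_+=4J$. Also $(P_2)_+=12E$. By (5),
$$G_1=\tfrac2{\sqrt3}\sqrt{144\cdot12}\,E=48E,\qquad G_2=\tfrac2{\sqrt3}\sqrt{4\cdot3}\,J=4J .$$
We have $P_0,P_3\succeq0$ and
$$P_1+G_1=\begin{pmatrix}49&7\\7&1\end{pmatrix}\succeq0,\qquad P_2+G_2=\begin{pmatrix}16&4\\4&1\end{pmatrix}\succeq0 .$$
Hence $P\in\mathcal{GB}_3^2$. However,
$$8P(\tfrac12)=P_0+3P_1+3P_2+P_3=\begin{pmatrix}186&24\\24&-3\end{pmatrix},$$
so $P\notin\mathcal P_3^2$.

**Remark 1.** The proof of [7, Theorem 4] takes $(P_{i-1})_+\#(P_{i+1})_+$ to be zero whenever $P_{i-1}$ or $P_{i+1}$ is indefinite. This is the step that fails. A negative scalar has zero positive part, but an indefinite matrix does not. In Example 1, $P_2$ is indefinite and $G_1=48E$.

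## 4 Arbitrary degree

For scalar polynomials, the cubic argument works in every degree.

**Theorem 1** ([7, Theorem 3]). *For every $d$, $\ \mathcal{NB}_d^1\subset\mathcal{GB}_d^1\subset\mathcal P_d^1$.*

*Proof.* The first inclusion was noted after Definition 2. Let $p\in\mathcal{GB}_d^1$, fix $x$, and put $a_j=b_j(p_j)_+$. Then
$$\sum_{i=0}^d b_i(p_i)_-\;\le\;\sum_{i=1}^{d-1}2\sqrt{w_{i-1}a_{i-1}\cdot w_{i+1}a_{i+1}}\;\le\;\sum_{i=1}^{d-1}\big(w_{i-1}a_{i-1}+w_{i+1}a_{i+1}\big)\;\le\;\sum_{j=0}^d b_j(p_j)_+ .$$
The first step is (6), rewritten using (7) and (3). The second is AM–GM, and the third is (4). The right side minus the left side is $p(x)$. ∎

## 5 Polynomial matrices

The same chain works for matrices, and any positive semidefinite matrices $R_i$ can take the place of the positive parts.

**Lemma 3.** *Suppose that $R_0,\dots,R_d\succeq0$ satisfy*
$$R_i-P_i\preceq\gamma_i\,(R_{i-1}\#R_{i+1})\qquad(0\le i\le d), \tag{8}$$
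*where $R_{-1}=R_{d+1}=0$. Then $P\in\mathcal P_d^n$.*

*Proof.* Apply (8), then (3) together with Lemma 2, and then (4):
$$\begin{aligned}
\sum_{i=0}^d b_i(R_i-P_i)&\preceq\sum_{i=1}^{d-1}\gamma_ib_i\,(R_{i-1}\#R_{i+1})\\
&\preceq\sum_{i=1}^{d-1}\big(w_{i-1}b_{i-1}R_{i-1}+w_{i+1}b_{i+1}R_{i+1}\big)\preceq\sum_{j=0}^d b_jR_j .
\end{aligned}$$
Cancelling $\sum_j b_jR_j$ leaves $P(x)\succeq0$. ∎

The choice $R_i=(P_i)_+$ gives a valid test at once: $P\in\mathcal P_d^n$ if, for every $i$,
$$(P_i)_-\preceq G_i. \tag{9}$$
So of the two equivalent scalar conditions in (7), it is the second that extends to matrices. Inequality (9) implies the $i$th inequality in (6), because $P_i\succeq-(P_i)_-$. To keep more of the original set, we impose (9) only next to a coefficient that is not positive semidefinite.

**Definition 3.** $\widehat{\mathcal{GB}}{}_d^n$ is the set of $P\in\mathcal{GB}_d^n$ that satisfy (9) at every index $i$ for which $P_{i-1}\not\succeq0$ or $P_{i+1}\not\succeq0$.

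This test uses the same matrices $G_i$ as the original. It still requires only one semidefinite inequality per index, either (6) or (9).

**Theorem 2** (Corrected form of [7, Theorem 4]). *For all $n$ and $d$,*
$$\mathcal{NB}_d^n\subset\widehat{\mathcal{GB}}{}_d^n\subset\mathcal P_d^n .$$

*Proof.* The first inclusion holds because $G_i\succeq0$.

For the second, let $P\in\widehat{\mathcal{GB}}{}_d^n$. Call $i$ *isolated* if $P_i\not\succeq0$ while $P_{i-1},P_{i+1}\succeq0$. Put $R_i=0$ if $i$ is isolated, and $R_i=(P_i)_+$ otherwise. By Lemma 3, it suffices to check (8).

If $P_i\succeq0$, the left side of (8) is zero. If $P_i\not\succeq0$, then neither neighbor of $i$ is isolated, so the right side of (8) is $G_i$. In that case (8) is exactly (6) when $i$ is isolated, and exactly (9) when it is not. ∎

### 5.1 Why this correction?

**Agreement with the original test.** In two broad situations the correction changes nothing.

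**Proposition 1.** *Let $P\in\mathcal{GB}_d^n$. Then $P\in\widehat{\mathcal{GB}}{}_d^n$, and hence $P\in\mathcal P_d^n$, in each of the following cases.*

*(a) Of any two consecutive coefficients, at least one is positive semidefinite. This is automatic if $d\le2$.*

*(b) The coefficients commute. This is automatic if $n=1$.*

*Proof.* In case (a), inequality (9) is required only at indices where $(P_i)_-=0$. If $d\le2$, then (a) holds because $P_0,P_d\succeq0$. In case (b), all the $P_i$ and $G_i$ are diagonal in one orthonormal basis, and (7) applies to each diagonal entry. ∎

Case (a) includes every $P\in\mathcal{GB}_d^n$ for which $G_i$ vanishes whenever a neighbor of $P_i$ is not positive semidefinite, since (6) then forces $P_i\succeq0$. By Remark 1, Theorem 2 therefore covers every instance on which the argument in [7] is valid.

**Necessity of a change.** One might hope to keep the form of (6) and shrink the constants. This does not work.

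**Proposition 2.** *If $n\ge2$ and $d\ge3$, then $\mathcal{GB}_d^n\not\subset\mathcal P_d^n$. This remains true if $\gamma_1,\dots,\gamma_{d-1}$ are replaced by arbitrary positive numbers.*

*Proof.* Padding with zero rows and columns reduces the claim to $n=2$. Let $K=8/\gamma_2^2$. Since $b_3(x)/b_2(x)\to0$ as $x\downarrow0$, we can choose first $x_0\in(0,1)$ and then $\varepsilon\in(0,1)$ so that
$$\varepsilon b_1(x_0)-b_2(x_0)+Kb_3(x_0)<0. \tag{10}$$
With $E$ and $J$ as in Example 1, set
$$P_0=\frac{E}{2\gamma_1^2\varepsilon^2},\qquad P_1=\begin{pmatrix}\varepsilon&1\\1&\varepsilon\end{pmatrix},\qquad P_2=\begin{pmatrix}2&0\\0&-1\end{pmatrix},\qquad P_3=KJ,$$
and $P_i=0$ for $i>3$. Then $(P_1)_+=\frac{1+\varepsilon}2J$ and $(P_2)_+=2E$. By (5), $G_1=E/\varepsilon$ and $G_2=2\sqrt{1+\varepsilon}\,J\succeq2J$. Hence
$$P_1+G_1=\begin{pmatrix}\varepsilon+\varepsilon^{-1}&1\\1&\varepsilon\end{pmatrix}\succeq0,\qquad P_2+G_2\succeq\begin{pmatrix}4&2\\2&1\end{pmatrix}\succeq0 .$$
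All other coefficients are positive semidefinite, so (6) holds. But the lower right entry of $P(x_0)$ is the negative number in (10). ∎

Theorem 1 and Propositions 1 and 2 together determine where the original statement holds.

**Corollary 1.** *The inclusions (2) hold if and only if $n=1$ or $d\le2$.*

## 6 Conclusion

The scalar geometric mean test works because AM–GM bounds each negative term by a share of its two neighbors, and the shares taken from any one term add up to at most one. For matrices, the only step that fails is the passage from $P_i\succeq-G_i$ to $(P_i)_-\preceq G_i$. Requiring the latter inequality wherever two consecutive coefficients fail to be positive semidefinite restores the theorem.

We do not claim that the corrected set is maximal, and other explicit choices of $R_i$ in Lemma 3 may give better tests. It would also be useful to repeat the matrix subdivision experiments of [7] with the corrected criterion.
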